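\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}

\newcommand{\data}{\ensuremath{(\mathbf{y},\mathbf{w})}}
\newcommand{\err}{\ensuremath{\mathsf{err}}}
\newcommand{\inter}[2]{\ensuremath{[#1\!:\!#2]}}
\newcommand{\epslow}{\ensuremath{\epsilon_\mathrm{low}}}
\newcommand{\epshigh}{\ensuremath{\epsilon_\mathrm{high}}}
\newcommand{\epsopt}{\ensuremath{\epsilon_\mathrm{opt}}}
\newcommand{\epsiso}{\ensuremath{\epsilon_\mathrm{iso}}}
\newcommand{\Narrow}{\ensuremath{\mathsf{Narrow}}}

\begin{document}

\begin{center}
\textbf{\Large A Simpler Algorithm for $\mathbf{L_\infty}$ Approximation by Step Functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\subsubsection*{Abstract}
A short proof is given of a theorem of Stout: for $n$ values with positive weights, presorted by the independent variable, and $1 \leq b \leq n$, an optimal $L_\infty$ approximation with $b$ steps can be found deterministically in $O(n + \log n \cdot b(1+\log(n/b)))$ time and $O(n)$ space.
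The original algorithm maintains error envelopes and uses them to search a sorted matrix.
The one here keeps at most two data points per tree node and computes every trial error from at most four data points.
The only outside result in the proof is linear-time median selection.

\medskip
\noindent
\textbf{Keywords}: step function approximation; maximum error histogram; weighted $k$-center; prune and search

\section{Introduction}

Fitting a few constant pieces to a long sequence is a basic task in histogram construction, segmentation, and facility location.
Write \inter{i}{j} for $\{i,\ldots,j\}$.
The input is \textit{weighted data} \data: at each point $i \in \inter{1}{n}$ there is a real value $y_i$ and a weight $w_i>0$.
A function $f$ on \inter{1}{n} is a \textit{$b$-step function} if \inter{1}{n} can be partitioned into at most $b$ intervals, its \textit{steps}, on each of which $f$ is constant.
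Its \textit{error} is $\max_i w_i|f_i-y_i|$.
The goal is an \textit{optimal $L_\infty$ $b$-step approximation}, i.e., a $b$-step function attaining the least possible error, \epsopt.

A greedy scan decides in linear time whether a given error can be achieved~\cite{Karras}, so the difficulty lies in finding \epsopt.
After a series of algorithms for the weighted problem, including~\cite{ChenWangPiecewise,FVStep,GuhaShim}, $O(n\log n)$ time was reached with randomization~\cite{Liu}, with parametric search~\cite{FVParametric,HardwickStout}, and by searching a line arrangement~\cite{ChenWangNote}.
Linear time is possible for constant $b$, even on unsorted data~\cite{BDK}.
For presorted data and general $b$ the best bound we know of is Stout's $O(n + \log n \cdot b(1+\log(n/b)))$~\cite{Stout}, and we know of no proof of it other than his.
We obtain the same time and space bounds with a simpler algorithm and analysis.

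\section{$L_\infty$ $b$-Step Approximation} \label{sec:main}

The outline is that of~\cite{Stout}: build a tree of intervals, running feasibility tests while doing so, and then search for \epsopt.
In~\cite{Stout} each node holds two piecewise linear envelopes, which are merged, searched, and trimmed in amortized time.
The search applies the Frederickson--Johnson algorithm~\cite{FJ} to the sorted matrix of the errors of all intervals.
An entry of that matrix depends on all the data in its interval, so further envelopes are carried along with the submatrices, and further tests keep these small.
Two changes remove this machinery:
\begin{enumerate}
\item Neighboring intervals are merged only when two points suffice to represent their union.
Otherwise they wait.
The tree is slightly unbalanced, but no envelope is ever formed.
\item The search looks at pairs of intervals and ignores the data between them.
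The resulting values need not form a sorted matrix.
It is enough that \epsopt\ is determined by two points with no larger error between them.
\end{enumerate}

Several ingredients are borrowed.
Testing on a partly built tree, and counting the nodes a test visits height by height, are from~\cite{Stout}.
Pairing lines and testing their median crossing is the pruning step of Megiddo~\cite{Megiddo} and Dyer~\cite{Dyer}.
Joining neighboring intervals once their comparisons are settled appears in Frederickson's path partitioning~\cite{Frederickson,FZ}.
Splitting candidates into four and counting them along diagonals comes from~\cite{FJ}, though we use none of its results.

As usual, an arithmetic operation or comparison on reals takes unit time.
We prove the following, which is Theorem~1 of~\cite{Stout}.

\begin{theorem} \label{thm:main}
For weighted data \data\ on $n$ points, sorted by the independent coordinate, and $1 \leq b \leq n$, a deterministic algorithm finds an optimal $L_\infty$ $b$-step approximation in $O(n + \log n \cdot b(1+\log(n/b)))$ time and $O(n)$ space.
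\end{theorem}

Figure~\ref{fig:algorithm} summarizes the algorithm.
Throughout, $\tau = b(1+\log(n/b))$.

\subsection{Interval Tree of Representatives} \label{sec:tree}

The values having error $\leq \epsilon$ at point $i$ are those between the two lines
\[
\ell_i(\epsilon) = y_i - \epsilon/w_i \qquad\mbox{and}\qquad u_i(\epsilon) = y_i + \epsilon/w_i .
\]
For a nonempty set $S$ of points let $\ell_S = \max_{i \in S} \ell_i$ and $u_S = \min_{i \in S} u_i$.
The constants having error $\leq \epsilon$ on all of $S$ form the possibly empty interval $A_S(\epsilon) = \{z : \ell_S(\epsilon) \leq z \leq u_S(\epsilon)\}$.
It is nonempty iff $\ell_i(\epsilon) \leq u_j(\epsilon)$ for all $i,j \in S$, i.e., iff $\epsilon \geq \err(S)$, where
\begin{equation} \label{eq:err}
\err(S) = \max_{i,j \in S} \frac{y_i-y_j}{1/w_i+1/w_j} .
\end{equation}
This is the well-known formula for the least error of a single step.
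Thus \epsopt\ is the minimum, over partitions of \inter{1}{n} into at most $b$ intervals, of the largest \err\ of a part.

At each height $h$ the tree has $m_h$ nodes, called \textit{blocks}.
They are intervals that partition \inter{1}{n}, numbered from left to right.
At height 0 they are the single points, and every higher block is the union of its one or two children.
The algorithm keeps bounds $0 \leq \epslow < \epsopt \leq \epshigh$, which only move inward.
Each block $B$ stores two \textit{representatives} $\lambda(B), \mu(B) \in B$, possibly equal, such that
\begin{equation} \label{eq:reps}
\ell_B(\epsilon) = \ell_{\lambda(B)}(\epsilon) \quad\mbox{and}\quad u_B(\epsilon) = u_{\mu(B)}(\epsilon) \qquad \mbox{for all } \epsilon \in [\epslow,\epshigh).
\end{equation}
For such $\epsilon$ this gives $A_B(\epsilon)$ in constant time.
A single point represents itself, and once (\ref{eq:reps}) holds for a block it continues to hold.
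The construction in Section~\ref{sec:construct} also guarantees, for each height as it is built, that
\begin{equation} \label{eq:size}
m_h \leq (5/6)^h n .
\end{equation}
Hence the root has height $H = O(\log n)$, and $\sum_h m_h \leq 6n$.

\subsection{Feasibility Tests} \label{sec:test}

Call $\epsilon \geq 0$ \textit{feasible} if $\epsilon \geq \epsopt$.
The greedy scan goes from left to right, extending each step for as long as its \err\ is $\leq \epsilon$.
Removing points cannot increase \err, so by induction the first $k$ greedy steps reach at least as far as the first $k$ steps of any step function with error $\leq \epsilon$.
Thus $\epsilon$ is feasible iff the scan uses at most $b$ steps, and in that case giving each step $S$ a value in $A_S(\epsilon)$ achieves error $\leq \epsilon$.
Done point by point, the scan takes $O(n)$ time.
The algorithm begins with such a scan for $\epsilon=0$, and is finished if it succeeds.
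If not, then $\epsopt>0$ and the bounds start at $\epslow=0$, $\epshigh=\infty$.

Call a number \textit{undecided} if it lies in $(\epslow,\epshigh)$.
For undecided $\epsilon$ the tree speeds up the scan.
Suppose heights $0,\ldots,h$ have been built.
Let $A$ be the interval of values allowed for the current step, initially $\mathbb{R}$, and visit the blocks at height $h$ from left to right.
To visit $B$:
\begin{itemize}
\item If $A \cap A_B(\epsilon) \neq \emptyset$, add all of $B$ to the current step and replace $A$ by this intersection.
\item Otherwise, if $B$ has children, \textit{open} it, i.e., visit its children from left to right.
\item Otherwise $B$ is a single point that begins a new step.
If this is step $b+1$, stop and report that $\epsilon$ is infeasible.
If not, set $A = A_B(\epsilon)$.
\end{itemize}
This produces exactly the greedy steps.
An opened block contains the first point of one of the greedy steps $2,\ldots,b+1$, so at most $\min\{b,m_g\}$ blocks are opened at height $g$.
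The lowest $\lceil \log_{6/5}(n/b) \rceil$ heights contribute at most $b$ each, and by (\ref{eq:size}) all the others together contribute at most $6b$.
Each opening causes at most two visits, so the test takes $O(m_h + \tau)$ time.
Once the tree is complete this is $O(\tau)$.

All such tests are made by one procedure, $\Narrow(X,r)$, where $X$ is a multiset of numbers.
It repeats the following $r$ times, stopping early if $X$ has no undecided members: test a median $\epsilon$ of the undecided members of $X$, and set $\epshigh=\epsilon$ if it is feasible and $\epslow=\epsilon$ if it is not.
Either outcome at least halves the number of undecided members, so \textit{at most $|X|/2^r$ of them remain}.
Using linear-time selection~\cite{BFPRT} on the shrinking list of undecided members, the time apart from the tests is $O(|X|)$.

\begin{figure}[t]
{\small\sffamily
\begin{tabbing}
\hspace{0.3in}\=\hspace{0.25in}\=\kill
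\> if the greedy scan succeeds for $\epsilon=0$, return its result\\
\> $\epslow=0$, ~$\epshigh=\infty$, ~make every point a block at height 0\\[3pt]
\> while the top height has more than one block ~~\{Section~\ref{sec:construct}\}\\
\>\> group its blocks into couples of neighbors; ~\Narrow(crossings of the couples, 2)\\
\>\> form the next height: merge the couples with no undecided crossing, copy the other blocks\\[3pt]
\> $P=\{(1,1)\}$, the root paired with itself\\
\> for $h=H-1$ down to 0 ~~\{Section~\ref{sec:search}\}\\
\>\> replace each pair in $P$ by its children; ~\Narrow(values of $P$, 3)\\
\>\> (a) delete the pairs with value $\leq \epslow$\\
\>\> (b) for each $s$, among the pairs $(p,q)$ with $p+q=s$ and value $\geq \epshigh$,\\
\>\> \hspace{0.25in} delete all but the one with largest $p$\\[3pt]
\> \Narrow(values of $P$, $\lfloor \lg n \rfloor+3$)\\
\> return the result of the point-by-point greedy scan for $\epsilon=\epshigh$
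\end{tabbing}
}
\vspace*{-0.15in}
\caption{Merging blocks on the way up, splitting pairs on the way down} \label{fig:algorithm}
\hrulefill
\end{figure}

\subsection{Constructing the Tree} \label{sec:construct}

Suppose height $h$ has been built and $m_h \geq 2$.
Group its blocks into $k=\lfloor m_h/2 \rfloor \geq m_h/3$ \textit{couples}: the first with the second, the third with the fourth, and so on.
A couple $B,B'$ has at most two \textit{crossings}: the $\epsilon$ at which $\ell_{\lambda(B)}$ meets $\ell_{\lambda(B')}$, and the $\epsilon$ at which $u_{\mu(B)}$ meets $u_{\mu(B')}$.
Lines of equal slope contribute no crossing.
Run $\Narrow(X,2)$ on the multiset $X$ of all crossings.
At most $2k/4$ of them remain undecided, so at least $k/2$ couples have no undecided crossing.

In such a couple one of the two $\ell$ lines is at least as large as the other throughout $[\epslow,\epshigh)$, and one of the two $u$ lines is at least as small as the other there.
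Evaluating the lines at any undecided number shows which.
The corresponding points are representatives of $B \cup B'$ satisfying (\ref{eq:reps}), and we make $B \cup B'$ a block at height $h+1$, with children $B$ and $B'$.
Every block not merged in this way is copied to height $h+1$, with the same representatives and with the original as its only child.

Thus $m_{h+1} \leq m_h - k/2 \leq 5m_h/6$, which proves (\ref{eq:size}).
Including its two tests, the new height takes $O(m_h+\tau)$ time, so the whole tree takes $O(n+\tau\log n)$ time and $O(n)$ space.

\subsection{Search for the Optimal Error} \label{sec:search}

An optimal partition has a part $S$ with $\err(S)=\epsopt>0$.
By (\ref{eq:err}), two points $i<j$ of $S$ already have this error.
Since $\{i,j\} \subseteq \inter{i}{j} \subseteq S$,
\begin{equation} \label{eq:witness}
\err(\{i,j\}) = \err(\inter{i}{j}) = \epsopt .
\end{equation}
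Fix such $i$ and $j$ for the analysis.
The search moves down the tree with a short list of guesses for the blocks containing them.

A \textit{pair} at height $h$ consists of block numbers $(p,q)$ with $1 \leq p \leq q \leq m_h$.
Its \textit{value} is $\err(R)$, where $R$ is the set of the at most four representatives of blocks $p$ and $q$.
By (\ref{eq:err}) this is computed in constant time.
Its \textit{children} are the at most four pairs $(p',q')$ at height $h-1$ for which block $p'$ is a child of block $p$ and block $q'$ is a child of block $q$.

The list $P$ starts with the single pair $(1,1)$ at height $H$.
To move down one height, replace each pair by its children, run \Narrow\ with $r=3$ on their values, and then apply two rules:
\begin{itemize}
\item[(a)] Delete every pair with value $\leq \epslow$.
\item[(b)] For each $s$, among the pairs $(p,q)$ in $P$ with $p+q=s$ and value $\geq \epshigh$, keep only the innermost, i.e., the one with largest $p$.
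\end{itemize}

\noindent
\textit{Time and space.}
We claim that $|P| \leq 4m_h$ when height $h$ is finished.
This is true at the root.
If it is true at height $h+1$ then there are at most $16m_{h+1} \leq 16m_h$ children, and after three tests at most $2m_h$ of them have undecided values.
Of the others, the rules leave at most one for each $s \in \inter{2}{2m_h}$, which proves the claim.
Rule (b) is carried out with an array indexed by $s$, so height $h$ takes $O(m_h+\tau)$ time.
After height 0 at most $4n$ pairs remain, and a last call to \Narrow, with $r=\lfloor \lg n \rfloor+3$, leaves none of their values undecided.
In all, the search takes $O(n+\tau\log n)$ time and $O(n)$ space.

\medskip
\noindent
\textit{Correctness.}
We claim that $\epshigh=\epsopt$ at the end.
Suppose not, so that $\epslow<\epsopt<\epshigh$ at all times.
At each height let $(p,q)$ be the pair whose blocks contain $i$ and $j$, respectively.
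At the root this pair is in $P$, and at any lower height it is a child of the corresponding pair above.
Neither rule can delete it:
\begin{itemize}
\item[(a)] Let $R$ be its set of representatives.
By (\ref{eq:reps}), $A_R(\epslow) \subseteq A_{\{i,j\}}(\epslow)$, and the latter is empty because $\epslow<\err(\{i,j\})$.
Hence its value $\err(R)$ exceeds \epslow.
\item[(b)] Any pair $(p',q')$ with $p'+q'=p+q$ and $p'>p$ has $p<p' \leq q'<q$.
Blocks $p'$ and $q'$, and so their representatives, lie inside \inter{i}{j}.
By (\ref{eq:witness}) the value of $(p',q')$ is at most $\epsopt<\epshigh$, so it cannot displace $(p,q)$.
\end{itemize}
Therefore the final list contains the pair $(i,j)$ at height 0.
Its value is \epsopt, which is undecided, contradicting the effect of the last call to \Narrow.

A point-by-point greedy scan for $\epsilon=\epshigh$ now gives an optimal approximation in $O(n)$ further time, and Theorem~\ref{thm:main} follows.

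\section{Final Comments}

For presorted weighted data, the bound of~\cite{Stout} needs only one pass up a tree and one pass down, with a constant amount of information per block and per pair.
The two applications noted in~\cite{Stout} carry over.

The 1-dimensional weighted $k$-center problem asks for centers $s_1,\ldots,s_k$ minimizing $\max_i \min_t w_i|y_i-s_t|$.
If $y_1 \leq \cdots \leq y_n$, then sending each value to its nearest center, with ties going to the smaller, gives a $k$-step function with the same error.
Conversely, the values of a $k$-step function serve as centers with no larger error.
So for sorted values Theorem~\ref{thm:main} solves this problem, with $b=k$.

Reduced isotonic regression asks for the best \textit{nondecreasing} $b$-step function.
Let \epsiso\ be the least error of a nondecreasing function with any number of steps, which for presorted data can be found in $O(n)$ time and space~\cite[Theorem~1a]{StoutIso}.
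Then $\epsilon=\max\{\epsopt,\epsiso\}$ is a lower bound on the error, and it is attained as follows.
Take the greedy steps for $\epsilon$, and give the step ending at $t$ the value $\max_{i \leq t} \ell_i(\epsilon)$.
These values are nondecreasing.
At a point $j$ of that step the value is at least $\ell_j(\epsilon)$.
It is also at most $u_j(\epsilon)$, since $\ell_i(\epsilon) \leq u_j(\epsilon)$ holds for $i \leq j$ because $\epsilon \geq \epsiso$, and for $j<i \leq t$ because $i$ and $j$ share a step.
Hence the bounds of Theorem~\ref{thm:main} hold for this problem too.

\end{document}
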